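\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ci}{C^{\mathrm{int}}}
\newcommand{\Cn}{C^{\mathrm{noisy}}}

\begin{document}

\title{The Price of an Unreliable Window in ON-OFF Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ON-OFF privacy, a user retrieves one of $N$ messages at each time according to a known Markov chain. All future requests, and all past requests made while privacy was ON, must be perfectly hidden from the server. Existing schemes need the user to know the next request exactly. Without any such knowledge, a generic chain forces the user to download all $N$ messages.

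We study how far this requirement can be weakened. The user holds a forecast that the server does not see. Independently at each time, it equals the next request with a known probability $\gamma$, and is otherwise missing or uniformly random. We show that for every chain, $O(\Lambda\gamma^{-2}\log N)$ messages suffice for perfect privacy, where $\Lambda$ is the known lower bound for an exact window. When $\gamma\le 1/24$ and $\Lambda\gamma^{-2}$ is polynomially smaller than $N$, we give chains on which this order is optimal, although an exact window costs only $O(\Lambda)$. For random chains with i.i.d.\ weights bounded away from zero and infinity, at least two steps after privacy was last ON, the optimal download changes from $O(1)$ to $\Theta(\log N)$ at an explicit critical value of $\gamma$. We find the coefficient of $\log N$ for every $\gamma$ when failed forecasts are missing, and for all small $\gamma$ when they are random.
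\end{abstract}

\section{Introduction}

Hiding a request from a single server is costly, since perfect privacy requires downloading the whole database \cite{Chor}. ON-OFF privacy, introduced by Naim, Ye and El Rouayheb \cite{Naim}, lets the user ask for this protection only at selected times. Because requests are correlated, the queries sent while privacy is OFF must still be designed with care.

Ye, Naim and El Rouayheb \cite{ITW} strengthened the model so that all future requests are protected as well. To make this affordable, they gave the user a window showing the next $\omega\ge1$ requests. They found the optimal rate for $N=2$ sources, and showed that $\omega=1$ is as good as any longer window. In \cite{TIFS} they gave inner and outer bounds for every $N$. Their schemes read the next request, and choose decoys that cancel exactly what the current request says about it. With $\omega=0$ this cannot be done. If the transition matrix is positive and invertible, the user must then download everything.

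All the savings therefore rest on the window, which is assumed to be perfect. Consider, however, a listener whose playlist is often empty, or a device that only guesses the next request. Downloading everything whenever the playlist is empty has a cost linear in $N$. The device cannot even use this fallback, because it does not know which of its guesses are wrong.

In this paper, we show that a very poor forecast is enough for perfect privacy. If the forecast is genuine with probability $\gamma$, the download exceeds the exact-window lower bound by a factor of at most $O(\gamma^{-2}\log N)$, for every chain (Theorem~\ref{thm:ach}). For small $\gamma$, this order is the best possible as long as the resulting download is polynomially smaller than $N$ (Theorem~\ref{thm:conv}). For dense random chains, at least two steps after an ON time, we locate the accuracy at which the logarithm appears. We also compute its coefficient when the user can recognize failed forecasts (Theorem~\ref{thm:random}). Throughout, the chain and the law of the forecast are known, and the forecast errors are independent over time and hidden from the server.

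To our knowledge, earlier work on this problem does not cover the ground between an exact window and no window. The variants in \cite{Naim,TIT,SST} protect only symbols that have already been observed. Latent-variable private information retrieval \cite{Samy} protects a variable that the user does not observe at all, and the rank obstruction mentioned above is familiar from that work and from \cite{RG}. General privacy mechanisms with restricted observations are studied in \cite{BWI}.

Several of our tools are borrowed. Hiding a sample among independent decoys is the device behind importance resampling \cite{ADH}. We make it exact by matrix scaling \cite{Sinkhorn}, through a fixed-point argument as in \cite{Menon}. The expression $\gamma^{-2}\log N$ is known from sparse approximation of mixed strategies \cite{Althofer,LY}, where random matrices give lower bounds \cite{Althofer,KY}. Our contribution is to show that such approximations govern the cost of \emph{zero} leakage, with the accuracy of the forecast in the role of the approximation error.

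\section{Problem Formulation}
\label{sec:model}

We follow \cite{ITW}, except for the user's knowledge of the future. A server stores $N\ge2$ sources indexed by $\cN=\{1,\dots,N\}$. At time $t\in\mathbb{N}$, source $x$ generates a message $W_{x,t}$. The messages are independent and uniform on $\{0,1\}^L$. The user wants $W_{X_t,t}$, where the requests $X_t$ form a Markov chain with a known transition matrix $M$ and a known initial law. The privacy modes $F_t\in\{\text{ON},\text{OFF}\}$ form an arbitrary fixed sequence with $F_0=\text{ON}$, revealed causally to both parties. We write $[t]=\{0,\dots,t\}$.

At time $t$ the user receives a \emph{forecast} $Z_t$ of $X_{t+1}$. Given all the requests, the forecasts are independent, and $Z_t=z$ with probability $K_{X_t}(X_{t+1},z)$. Both parties know the stochastic matrices $K_x$, but only the user sees the forecasts. Two cases are of main interest. Let $E_t$ be i.i.d.\ Bernoulli$(\gamma)$ variables, independent of everything else. We call $\gamma$ the \emph{accuracy}.
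\begin{enumerate}
\item \emph{Intermittent forecast:} $Z_t=X_{t+1}$ if $E_t=1$, and $Z_t=\perp$ otherwise.
\item \emph{Noisy forecast:} $Z_t=X_{t+1}$ if $E_t=1$, and $Z_t$ is uniform on $\cN$ otherwise. The user is not told $E_t$.
\end{enumerate}
In both cases, $\gamma=1$ is the window $\omega=1$ of \cite{ITW}, and $\gamma=0$ is $\omega=0$.

The user sends a discrete query $Q_t=\phi_t(X_{[t]},Z_{[t]},S_{[t]})$, where the $S_t$ are independent local randomness. The server returns an answer $Y_t$ of length $\ell(Q_t)$, which is a function of $Q_t$ and the latest messages. The messages are independent of the requests, the forecasts and the local randomness. A scheme must satisfy two constraints at every time $t$.
\begin{enumerate}
\item Decodability: $H(W_{X_t,t}\mid Y_t,Q_t,X_t)=0$.
\item Privacy: with $\cB_t=\{i\le t:F_i=\text{ON}\}\cup\{i:i>t\}$,
\begin{equation}
\label{eq:privacy}
I(X_{\cB_t};Q_{[t]})=0.
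\end{equation}
\end{enumerate}

The \emph{download cost} at time $t$ is $\E[\ell(Q_t)]/L$, the inverse of the rate. Let $\Ci_t(\gamma)$ and $\Cn_t(\gamma)$ be its infimum over all schemes, for the two kinds of forecast. The user can replace $\perp$ by a uniform source, so
\begin{equation}
\label{eq:order}
\Ci_t(\gamma)\le\Cn_t(\gamma).
\end{equation}

Our lower bounds allow coded answers, by the following observation from \cite{Naim,TIT}. Let $D(q)=\{x:\Pr(X_t=x,Q_t=q)>0\}$. The answer to $q$ must determine $W_{x,t}$ for every $x\in D(q)$. Hence
\begin{equation}
\label{eq:D}
\E[\ell(Q_t)]/L\ge\E|D(Q_t)|.
\end{equation}

\section{Main Results}

We first fix some notation. Let $\tau=\max\{i\le t:F_i=\text{ON}\}$ and $U_t=(X_\tau,X_{t+1})$, and let $\cU_t$ be the support of $U_t$. For $u=(a,b)\in\cU_t$, the law of $X_t$ given $U_t=u$ is
\begin{equation}
\label{eq:bridge}
p(x|u)=\frac{M^{t-\tau}(a,x)\,M(x,b)}{M^{t-\tau+1}(a,b)}.
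\end{equation}
Define
\[
\Lambda_t=\sum_{x\in\cN}\max_{u\in\cU_t}p(x|u).
\]
By \cite[Theorem 1]{TIFS}, the download cost is at least $\Lambda_t$ even with an exact window of any size. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

\begin{theorem}
\label{thm:ach}
Suppose that every $K_x$ is an invertible $N\times N$ matrix with $\|K_x^{-1}\|_\infty\le\kappa$. Then, for every Markov chain, there is a scheme that downloads at most $\lceil108\,\kappa^2\Lambda_t\ln N\rceil$ messages at each time $t$. In particular, for $0<\gamma\le1$,
\begin{equation}
\label{eq:ach}
\Ci_t(\gamma)\le\Cn_t(\gamma)\le\left\lceil432\,\Lambda_t\gamma^{-2}\ln N\right\rceil.
\end{equation}
\end{theorem}

The next theorem shows that the three factors in \eqref{eq:ach} are needed simultaneously, even if the user recognizes failed forecasts.

\begin{theorem}
\label{thm:conv}
For every $c\in(0,1)$ there is an $N_0$ with the following property. Let $N\ge N_0$, let $k$ divide $N$, and let $0<\gamma\le1/24$ satisfy $k\gamma^{-2}\le N^{1-c}$. Then there is an irreducible chain on $N$ states, with uniform initial law, such that whenever $t-\tau\ge2$,
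\[
k\le\Lambda_t\le2k,\qquad \Ci_t(1)\le2k,\qquad \Ci_t(\gamma)\ge10^{-4}\,c\,k\gamma^{-2}\ln N.
\]
\end{theorem}

For random chains we can be more precise. Let $\xi$ be a nonconstant random variable with mean one and values in $[h_0,h]$, where $h_0>0$ and $h<\infty$ is the essential supremum of $\xi$. The \emph{random chain with weights $\xi$} has
\[
M(x,y)=\frac{\xi_{xy}}{\sum_{y'}\xi_{xy'}},
\]
where the $\xi_{xy}$ are independent copies of $\xi$. The matrix is drawn once and is known to both parties. Let $J(s)=\sup_{\lambda\ge0}\{\lambda s-\ln\E e^{\lambda\xi}\}$, which is positive, finite, continuous and increasing on $(1,h)$. Put
\[
\gamma_c=1-\frac1h,\qquad
\psi(\gamma)=\begin{cases}1\big/J\big(\frac1{1-\gamma}\big),&0<\gamma<\gamma_c,\\[2pt]0,&\gamma\ge\gamma_c.\end{cases}
\]
Let $\Psi$ be the lower convex envelope of $\psi$ on $(0,1]$, extended by zero beyond $1$.

\begin{theorem}
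\label{thm:random}
Fix $\xi$, $\gamma\in(0,1]$ and $\epsilon>0$. With probability tending to one as $N\to\infty$, the random chain with weights $\xi$ satisfies the following, for every initial law and every $t$ with $t-\tau\ge2$.
\begin{enumerate}
\item $\left|\Ci_t(\gamma)/\ln N-\Psi(\gamma)\right|\le\epsilon$.
\item If $\gamma<\gamma_c$, then $\Psi(\gamma)-\epsilon\le\Cn_t(\gamma)/\ln N\le\psi(\gamma)+\epsilon$.
\item If $\gamma>\gamma_c$, then both costs are bounded by a constant depending only on $\xi$ and $\gamma$.
\end{enumerate}
Moreover, $\Psi>0$ on $(0,\gamma_c)$, and $\Psi=\psi$ on some interval $(0,\gamma_0]$. As $\gamma\to0$, $\psi(\gamma)\sim2\operatorname{Var}(\xi)/\gamma^2$.
\end{theorem}

The three theorems are proved in Sections~\ref{sec:ach}, \ref{sec:conv} and \ref{sec:random}. We first give two examples.

\begin{example}
Take $N=2$, with $M$ and the initial law positive, and let $F_t=\text{OFF}$. Let $z_x=\Pr(D(Q_t)=\{x\})$. By privacy, the probability of this event given $X_t=x$ and $U_t=(a,b)$ is $z_x/p(x|a,b)$. With an intermittent forecast, this probability has the form $(1-\gamma)w_\perp+\gamma w_b$ with $w_\perp,w_b\in[0,1]$, where $w_\perp$ does not depend on $b$. Two numbers in $[0,1]$ have this form exactly when they differ by at most $\gamma$. Together with \eqref{eq:D} and Proposition~\ref{prop:onestep} below, this gives, for $\gamma>0$,
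\[
\Ci_t(\gamma)=2-\sum_x\min\left\{\min_up(x|u),\ \frac{\gamma}{\Delta(x)}\right\},\qquad
\Delta(x)=\max_a\left|\frac1{p(x|a,1)}-\frac1{p(x|a,2)}\right|,
\]
where $\gamma/0=\infty$. At $\gamma=1$ this is the theorem of \cite{ITW}. If the chain switches with probability $0.4$ and $t-\tau=1$, the exact-window rate is already attained at $\gamma=5/13$.
\end{example}

\begin{example}
\label{ex:coin}
Give each transition weight $1$ or $2$ by a fair coin, and normalize the rows. Then $\xi$ is uniform on $\{2/3,4/3\}$, so $\gamma_c=1/4$. For $\gamma<1/4$,
\[
\psi(\gamma)=\left(\ln2-H_2\Big(\frac{1+2\gamma}{2-2\gamma}\Big)\right)^{-1},
\]
where $H_2$ is the binary entropy in nats. For $t-\tau\ge2$ and either kind of forecast, the cost is $O(1)$ if $\gamma>1/4$ and $\Theta(\log N)$ if $0<\gamma<1/4$. At $\gamma=0$ it is $N$, as shown in Section~\ref{sec:necessary}.
\end{example}

\begin{remark}
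In Theorem~\ref{thm:random}, $\Lambda_t\to h$ in probability by \eqref{eq:post} below. So the transition occurs when the failure probability $1-\gamma$ equals the limit of $1/\Lambda_t$, the outer bound of \cite{TIFS} on the rate. If $h>100$, a forecast of accuracy $0.99$ already loses a factor of order $\log N$ against an exact window.
\end{remark}

\begin{remark}
The forecast needs to carry almost no information. With $\gamma=(\ln N)^{-2}$, we have $I(X_{t+1};Z_t|X_t)\le\gamma\ln N\to0$. The cost in \eqref{eq:ach} is still only $O(\Lambda_t\ln^5N)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:ach}: Achievability}
\label{sec:ach}

We first build an exact-window scheme whose query probabilities depend only slightly on the next request. We then apply the inverse of the forecast matrix to it. Because the dependence is slight, the result is nonnegative and defines a valid encoder.

\subsection{ON-OFF Privacy Scheme}
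\label{sec:scheme}

A query is a list $q=(y_1,\dots,y_m)$ of sources. Let $\nu$ be a distribution with support $\cX\subseteq\cN$. For $x\in\cX$, let $\nu_x$ be the law of the list that has $x$ in a uniformly random position and independent samples from $\nu$ elsewhere. If $n_x(q)$ counts the occurrences of $x$ in $q$, then
\begin{equation}
\label{eq:plant}
\nu(x)\nu_x(q)=\nu^m(q)\,n_x(q)/m.
\end{equation}
For a nonempty set $G\subseteq\cX^m$ of allowed lists, define
\[
\mu(q)=\frac{\nu^m(q)}{\nu^m(G)},\qquad v_0(q|x)=\frac{\nu_x(q)}{\nu^m(G)},\qquad q\in G.
\]

\begin{proposition}
\label{prop:balance}
Let $p(x)=f(x)\nu(x)$ be a distribution with $f\le B$, and put $A(q)=\frac1m\sum_if(y_i)$. Suppose that $1/d\le A(q)\le d$ on $G$, that $\nu_x(G)\ge1-\zeta$ for all $x\in\cX$, and that
\begin{equation}
\label{eq:hyp}
8d^3(B/m+\zeta)\le\beta\le1.
\end{equation}
Then there is a conditional distribution $v(q|x)=v_0(q|x)\,r(x,q)$ on $G$ such that, for all $q\in G$ and $x\in\cX$,
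\begin{equation}
\label{eq:balance}
\sum_{x'}p(x')v(q|x')=\mu(q),\qquad \frac1{1+\beta}\le r(x,q)A(q)\le1+\beta.
\end{equation}
\end{proposition}

The proof is in Section~\ref{sec:balance}. What matters is that $\mu$ and $v_0$ do not depend on $p$.

Fix $t$ and write $\Lambda=\Lambda_t$. The rows of $K_x^{-1}$ sum to one, so $\kappa\ge1$. Set
\[
\beta=\frac1{3\kappa}\le\frac13,\qquad m=\left\lceil12\Lambda\beta^{-2}\ln N\right\rceil.
\]
If $m\ge N$, the user downloads everything. Otherwise $N>m\ge108\ln2$, so $\ln N>4$ and $m\ge144\Lambda/\beta$. Let $\nu(x)=\max_{u\in\cU_t}p(x|u)/\Lambda$. For $u\in\cU_t$, let
\[
f_u(x)=\frac{p(x|u)}{\nu(x)}\le\Lambda,\qquad A_u(q)=\frac1m\sum_if_u(y_i),
\]
and take $G=\{q:|A_u(q)-1|\le\beta\text{ for all }u\in\cU_t\}$.

We check the hypotheses of Proposition~\ref{prop:balance}. Under $\nu_x$, the value $A_u$ is within $\Lambda/m\le\beta/144$ of an average of $m-1$ independent variables in $[0,\Lambda]$ with mean one. The multiplicative Chernoff bound gives
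\[
\nu_x\big(|A_u-1|>\beta\big)\le2\exp\left(-\frac{(m-1)(0.99\beta)^2}{3\Lambda}\right)\le2\exp\left(-\frac{m\beta^2}{4\Lambda}\right)\le\frac2{N^3}.
\]
Since $|\cU_t|\le N^2$, we can take $\zeta=2/N\le2/m\le\beta/72$. With $d=3/2$ and $B=\Lambda$, the left side of \eqref{eq:hyp} is at most $27\beta/48$, as required.

For each $u\in\cU_t$ we thus obtain $v(q|x,u)=v_0(q|x)r_u(x,q)$, where
\[
1-3\beta\le\frac1{(1+\beta)^2}\le r_u(x,q)\le\frac{1+\beta}{1-\beta}\le1+3\beta.
\]
For $u\in\cN^2\setminus\cU_t$, we reuse the distribution of any element of $\cU_t$. When $(X_\tau,X_t,Z_t)=(a,x,z)$, the user draws $Q_t$ from
\begin{equation}
\label{eq:encoder}
w(q|a,x,z)=\sum_bK_x^{-1}(z,b)\,v\big(q|x,(a,b)\big).
\end{equation}
This sums to one over $q$, because the rows of $K_x^{-1}$ do. It is nonnegative, because
\[
w(q|a,x,z)=v_0(q|x)\Big(1+\sum_bK_x^{-1}(z,b)\big(r_{(a,b)}(x,q)-1\big)\Big)\ge v_0(q|x)(1-3\beta\kappa)=0.
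\]

\subsection{Rate}

The server returns the listed messages. Since $v_0(q|x)=0$ unless $x$ occurs in $q$, decodability holds. At most $m=\lceil108\kappa^2\Lambda_t\ln N\rceil$ messages are downloaded.

For the noisy forecast, let $P$ be the matrix with all entries equal to $1/N$. Then
\begin{equation}
\label{eq:inverse}
K_x=\gamma\,\mathrm{Id}+(1-\gamma)P,\qquad K_x^{-1}=\gamma^{-1}\big(\mathrm{Id}-(1-\gamma)P\big).
\end{equation}
So we can take $\kappa=2/\gamma$, which gives \eqref{eq:ach}.

\subsection{Privacy}

By \eqref{eq:encoder} and \eqref{eq:balance}, for every $u=(a,b)\in\cU_t$,
\[
\Pr(Q_t=q\mid U_t=u)=\sum_xp(x|u)\sum_zK_x(b,z)w(q|a,x,z)=\sum_xp(x|u)v(q|x,u)=\mu(q).
\]
Hence $Q_t$ is independent of $U_t$. The following version of the induction in \cite{ITW} and \cite[Lemma 3]{TIFS} completes the proof.

\begin{proposition}
\label{prop:onestep}
Suppose that each $Q_t$ is generated from $(X_\tau,X_t,Z_t)$ with fresh randomness, and is independent of $U_t$. Then \eqref{eq:privacy} holds for all $t$.
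\end{proposition}

\begin{proof}
Assume that $Q_{[t-1]}$ is independent of $X_{\cB_t\cup\{t\}}$. This is vacuous for $t=0$. For $t\ge1$ it is the induction hypothesis, since $\cB_{t-1}=\cB_t\cup\{t\}$. Given $X_{\cB_t\cup\{t\}}$ and $Q_{[t-1]}$, the law of $Q_t$ depends only on $(X_t,U_t)$. Given $X_{\cB_t}$, the law of $X_t$ is $p(\cdot|U_t)$ by the Markov property. Therefore
\[
\Pr\big(Q_{[t]}=q_{[t]}\mid X_{\cB_t}\big)=p(q_{[t-1]})\sum_xp(x|U_t)\,p(q_t|x,U_t)=p(q_{[t-1]})\,p(q_t).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balance}}
\label{sec:balance}

For $g\in[1,1+\beta]^{\cX}$, define
\[
A^g(q)=\frac1m\sum_if(y_i)g(y_i),\qquad \Gamma_g(x)=\sum_{q\in G}\frac{\nu_x(q)}{A^g(q)}.
\]
On $G$ we have $1/d\le A\le A^g\le(1+\beta)A\le2d$. Since $\zeta\le1/2$, it follows that $\Gamma_g(x)\ge1/(4d)$.

Couple $q\sim\nu_x$ and $q'\sim\nu_{x'}$ by using the same position and the same decoys. Then $|A^g(q)-A^g(q')|\le2B/m$. If both lists are in $G$, the reciprocals of these two values differ by at most $2d^2B/m$. The event that $q'\in G$ and $q\notin G$ has probability at most $\zeta$, and on it $1/A^g(q')\le d$. Thus, by \eqref{eq:hyp},
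\[
\Gamma_g(x')-\Gamma_g(x)\le\frac{2d^2B}m+d\zeta\le\frac{\beta}{4d}\le\beta\,\Gamma_g(x).
\]
So the continuous map
\[
g\longmapsto\left(\frac{\max_{x'}\Gamma_g(x')}{\Gamma_g(x)}\right)_{x\in\cX}
\]
sends the cube $[1,1+\beta]^{\cX}$ into itself. By Brouwer's theorem it has a fixed point $g$. For this $g$, the product $g(x)\Gamma_g(x)$ does not depend on $x$.

Set $r(x,q)=g(x)/A^g(q)$. The bounds on $r$ in \eqref{eq:balance} follow from $A\le A^g\le(1+\beta)A$. By \eqref{eq:plant},
\[
\sum_xp(x)v(q|x)=\frac{\mu(q)}{A^g(q)}\sum_x\frac{n_x(q)}mf(x)g(x)=\mu(q).
\]
Finally, $\sum_qv(q|x)=g(x)\Gamma_g(x)/\nu^m(G)$ does not depend on $x$. Summing the last display over $q$ shows that this constant is one. \hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}: Converse}
\label{sec:conv}

\subsection{A Necessary Condition}
\label{sec:necessary}

Fix $t$, and suppose that $\sigma(b)=\Pr(X_{t+1}=b)$ is positive for all $b$. For a nonempty set $D\subseteq\cN$, define
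\[
s(D)=\min_\theta\max_b\frac{(\theta M)(b)}{\sigma(b)}\ge1,\qquad \eta(D)=1-\frac1{s(D)},
\]
where $\theta$ ranges over the distributions supported in $D$. One can think of $\eta(D)$ as the accuracy that is spent by downloading only $D$.

\begin{proposition}
\label{prop:budget}
Every scheme for the intermittent forecast satisfies $\E[\eta(D(Q_t))]\le\gamma$.
\end{proposition}

\begin{proof}
Take $q$ with $\Pr(Q_t=q,E_t=0)>0$, and let $\theta_q$ be the law of $X_t$ given this event. It is supported in $D(q)$. When $E_t=0$, the query is a function of $X_{[t]}$ and of variables independent of the requests. So the law of $X_{t+1}$ given the same event is $\theta_qM$. Since $Q_t$ is independent of $X_{t+1}$, for every $b$ we have
\[
\Pr(Q_t=q)\,\sigma(b)=\Pr(Q_t=q,X_{t+1}=b)\ge\Pr(Q_t=q,E_t=0)\,(\theta_qM)(b).
\]
Hence $\Pr(Q_t=q,E_t=0)\le\Pr(Q_t=q)/s(D(q))$. Summing over $q$ gives $1-\gamma\le\E[1/s(D(Q_t))]$.
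\end{proof}

At $\gamma=0$, the proposition says that every $D(q)$ supports some $\theta$ with $\theta M=\sigma$. If $M$ is positive and invertible and $t\ge1$, then $\theta$ is the law of $X_t$, so the cost is $N$. This applies to our random chains, because a square matrix of i.i.d.\ entries with a fixed nondegenerate law is invertible with probability tending to one \cite{Komlos}.

\begin{example}
Let the sources be the nonzero vectors of $\mathbb{F}_2^j$, with uniform initial law. Let $M(x,y)$ be proportional to $2$ if $\langle x,y\rangle=0$, and to $1$ otherwise. Then $\sigma$ is uniform. Any set $D$ of fewer than $j$ sources is orthogonal to some source $b$, so $s(D)\ge4N/(3N-1)$ and $\eta(D)>1/4$. Hence $\Ci_t(\gamma)\ge(1-4\gamma)\log_2(N+1)$.
\end{example}

\subsection{Small Sets in Random Chains}

Consider the random chain with weights $\xi$ on $n$ states, and put $e_n=\sqrt{(\ln n)/n}$. With probability tending to one, all the sums $\sum_y\xi_{xy}$, $\sum_x\xi_{xy}$ and $\sum_x\xi_{ax}\xi_{xy}$ equal $n(1+O(e_n))$. This follows from Hoeffding's inequality and a union bound. For the last sum, note that the terms with $x\notin\{a,y\}$ are independent and bounded, and have mean one. The rows of $M^j$ for $j\ge2$ are convex combinations of the rows of $M^2$. So, uniformly in all indices,
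\begin{equation}
\label{eq:regular}
nM(x,y)=(1+O(e_n))\,\xi_{xy},\qquad nM^j(a,y)=1+O(e_n)\quad(j\ge2).
\end{equation}
By \eqref{eq:bridge}, whenever $t-\tau\ge2$ and for every initial law,
\begin{equation}
\label{eq:post}
n\,p(x|a,b)=(1+O(e_n))\,\xi_{xb},\qquad n\,\sigma(b)=1+O(e_n).
\end{equation}
The implied constants depend only on $\xi$.

\begin{proposition}
\label{prop:heavy}
Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$. Suppose that $\Pr(\sum_i\theta_i\xi_i\ge s)\ge\rho$ for every probability vector $\theta$ of length $m$, and that $\rho n\ge5m\ln n$. Then, outside an event of probability at most $1/n$, \eqref{eq:regular} implies
\[
s(D)\ge(1-O(e_n))\,s\qquad\text{for all $D$ with }|D|\le m\text{ and all }t\ge1.
\]
\end{proposition}

\begin{proof}
Take a distribution on at most $m$ states, and round its entries down to multiples of $n^{-2}$. This removes mass at most $m/n^2\le1/n$. There are at most $n^m(n^2+1)^m\le n^{4m}$ rounded vectors.

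Normalize a rounded vector to a distribution $\theta'$. The columns of $(\xi_{xb})$ are independent, so the probability that $\sum_x\theta'_x\xi_{xb}<s$ for every $b$ is at most $(1-\rho)^n\le n^{-5m}$. By a union bound, with probability at least $1-1/n$, every distribution $\theta$ on at most $m$ states has a column $b$ with $\sum_x\theta_x\xi_{xb}\ge(1-1/n)s$. By \eqref{eq:regular}, $(\theta M)(b)/\sigma(b)=(1+O(e_n))\sum_x\theta_x\xi_{xb}$.
\end{proof}

\subsection{The Chain}

Let $n=N/k$, so that $n\ge\gamma^{-2}N^c$ and $e_n=o(\gamma)$. Here and below, $o(\cdot)$ and ``large $N$'' are uniform in $k$ and $\gamma$. We use the weights of Example~\ref{ex:coin}, written as $\xi=1+\chi/3$ with $\chi$ a uniform sign. Set
\[
m_1=\left\lfloor(24\gamma)^{-2}\right\rfloor,\qquad m_2=\left\lceil\tfrac c3\ln N\right\rceil,\qquad m=m_1m_2\ge\frac{c\,\gamma^{-2}\ln N}{3456}.
\]

We bound the tail in Proposition~\ref{prop:heavy} by the grouping argument of \cite{MS}. Split the $m$ coordinates into $m_2$ groups of size $m_1$. For a group $T$, the sum $V=\sum_{i\in T}\theta_i\chi_i$ is symmetric, and
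\[
\E V^4\le3(\E V^2)^2,\qquad (\E V^2)^{1/2}\ge m_1^{-1/2}\sum_{i\in T}\theta_i\ge24\gamma\sum_{i\in T}\theta_i.
\]
By the Paley--Zygmund inequality, $V\ge\frac12(\E V^2)^{1/2}$ with probability at least $3/32$. The groups are independent, so
\[
\Pr\Big(\sum_i\theta_i\xi_i\ge1+4\gamma\Big)\ge\rho:=(3/32)^{m_2}\ge\tfrac3{32}N^{-0.8c}.
\]
For large $N$ we have $\rho n\ge\frac3{32}m_1N^{0.2c}\ge5m\ln n$. We can therefore fix an $n\times n$ matrix $M$ that satisfies \eqref{eq:regular} and has $s(D)\ge1+3\gamma$ for all $|D|\le m$. In particular,
\begin{equation}
\label{eq:eta}
\eta(D)\ge2\gamma\qquad\text{whenever }|D|\le m.
\end{equation}

The chain of Theorem~\ref{thm:conv} has states $(i,x)\in\mathbb{Z}_k\times\{1,\dots,n\}$, and moves from $(i,x)$ to $(i+1,y)$ with probability $M(x,y)$. It is irreducible. We call $i$ the \emph{block} of the state. Let $t-\tau\ge2$. Each $p(\cdot|u)$ is supported on one block and satisfies \eqref{eq:post} there, and every block occurs. Hence $k\le\Lambda_t\le(4/3+o(1))k\le2k$.

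\emph{Exact window.} On the block of $X_t$, put $f(x)=n\,p(x|U_t)$. It has average one, and $|f(x)-f(y)|\le1$ by \eqref{eq:post}. A user who wants $x$ picks a decoy $y$ in the same block with probability
\[
\frac{1+f(x)-f(y)}{nf(x)},
\]
and lists $x$ and $y$ in random order. Given $U_t$, each ordered pair $(x,y)$ then has probability
\[
\frac{(1+f(x)-f(y))+(1+f(y)-f(x))}{2n^2}=\frac1{n^2}.
\]
In every other block, the user lists an independent uniform pair. The query consists of the $k$ pairs in block order, and it is independent of $U_t$. At times with $t-\tau<2$, the user downloads everything. By Proposition~\ref{prop:onestep}, $\Ci_t(1)\le2k$.

\emph{Intermittent forecast.} Take any scheme, and let $D_i(q)$ be the part of $D(q)$ in block $i$. Condition on $X_t$ lying in block $i$. This event is determined by $X_{t+1}$, so the law of $Q_t$ is unchanged and $Q_t$ remains independent of $X_{t+1}$. The event is also determined by the block of $X_0$, so the second coordinates still form a chain with matrix $M$. The proof of Proposition~\ref{prop:budget} therefore gives $\E[\eta(D_i(Q_t))]\le\gamma$. By \eqref{eq:eta} and Markov's inequality, $|D_i(Q_t)|>m$ with probability at least $1/2$. Summing over $i$ and using \eqref{eq:D}, we obtain
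\[
\Ci_t(\gamma)\ge km/2\ge10^{-4}\,c\,k\gamma^{-2}\ln N.
\]
This completes the proof of Theorem~\ref{thm:conv}.

\section{Proof of Theorem~\ref{thm:random}: Random Chains}
\label{sec:random}

We take $n=N$ and work on the event \eqref{eq:regular}. We also use finitely many further events of probability tending to one, none of which depends on $t$ or on the initial law. Implied constants may depend on all fixed parameters. The schemes below download everything when $t-\tau<2$, and we consider times with $t-\tau\ge2$.

\subsection{Achievability with a Noisy Forecast}

Let $\gamma\ne\gamma_c$. We choose $s$ and $m$ as follows.
\begin{itemize}
\item If $\gamma<\gamma_c$, fix $\delta>0$ and $s$ with $1<s<1/(1-\gamma)$. Then $s<h$. Let $m=\lceil(1+\delta)\ln N/J(s)\rceil$.
\item If $\gamma>\gamma_c$, let $s=h$, and let $m$ be a large constant.
\end{itemize}
In both cases $(1-\gamma)s<1$, so we can fix $\beta\in(0,1]$ with $(1-\gamma)s(1+\beta)^4\le1$. Let $\nu$ be uniform on $\cN$, put $\bar\xi_b(q)=\frac1m\sum_i\xi_{y_ib}$, and define
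\[
G=\Big\{q:\ \max_b\bar\xi_b(q)\le s,\quad \frac1N\sum_b\frac1{\bar\xi_b(q)}\le1+\beta\Big\}.
\]

We show that $G$ is likely under every $\nu_x$. The first condition always holds if $s=h$. Otherwise, let $\lambda$ attain the supremum in $J(s)$. By Hoeffding's inequality, with probability tending to one, $\frac1N\sum_ye^{\lambda\xi_{yb}}=(1+O(e_N))\,\E e^{\lambda\xi}$ for all $b$. Since $me_N\to0$,
\[
\nu_x(\bar\xi_b>s)\le e^{-\lambda sm}e^{\lambda h}\big((1+O(e_N))\,\E e^{\lambda\xi}\big)^{m-1}=O\big(e^{-mJ(s)}\big)=O(N^{-1-\delta}).
\]
So the first condition fails with probability $O(N^{-\delta})$.

For the second condition, recall that the column averages of $(\xi_{yb})$ are $1+O(e_N)$. A variance bound then shows that the mean of $|\bar\xi_b-1|$ under $\nu_x$ is $O(m^{-1/2}+e_N)$. Also, $1/\bar\xi_b\le1+|\bar\xi_b-1|/h_0$. By Markov's inequality, the second condition fails with probability $O(m^{-1/2}+e_N)$.

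We apply Proposition~\ref{prop:balance} to $p(\cdot|a,b)$, defined by \eqref{eq:bridge}, for every $(a,b)\in\cN^2$. By \eqref{eq:post}, its average $A(q)$ equals $(1+O(e_N))\bar\xi_b(q)$. We may take $B=2h$ and $d=2\max\{h,1/h_0\}$, and \eqref{eq:hyp} holds once $m$ and $N$ are large. The resulting factors satisfy, on $G$,
\[
r_{(a,z)}(x,q)\ge\frac{1-O(e_N)}{(1+\beta)s},\qquad \frac1N\sum_br_{(a,b)}(x,q)\le(1+O(e_N))(1+\beta)^2.
\]
By \eqref{eq:inverse}, the encoder \eqref{eq:encoder} becomes
\[
w(q|a,x,z)=\frac{v_0(q|x)}\gamma\Big(r_{(a,z)}(x,q)-\frac{1-\gamma}N\sum_br_{(a,b)}(x,q)\Big).
\]
By the choice of $\beta$, it is nonnegative for large $N$. Decodability and privacy follow as in Section~\ref{sec:ach}, and the cost is at most $m$. With \eqref{eq:order}, this proves part 3. Taking $\delta$ small and $s$ close to $1/(1-\gamma)$ proves the upper bound in part 2.

\subsection{Achievability with an Intermittent Forecast}

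By part 3, we may assume $\gamma\le\gamma_c$. The value $\Psi(\gamma)$ is the infimum of $\alpha_1\psi(\gamma_1)+\alpha_2\psi(\gamma_2)$ over convex combinations $\gamma=\alpha_1\gamma_1+\alpha_2\gamma_2$ with $\gamma_1,\gamma_2\in(0,1]$. Excluding $\gamma_j=\gamma_c$ does not change this infimum. Indeed, if $\gamma<\gamma_c$, such a point can be moved slightly to the right and the weights adjusted. If $\gamma=\gamma_c$, take $\gamma_1=\gamma_c/2$ and $\gamma_2\downarrow\gamma_c$.

Fix such a combination. The user sees $E_t$, and draws a label $T\in\{1,2\}$ with
\[
\Pr(T=j\mid E_t=1)=\frac{\alpha_j\gamma_j}{\gamma},\qquad \Pr(T=j\mid E_t=0)=\frac{\alpha_j(1-\gamma_j)}{1-\gamma}.
\]
The label is independent of the requests, and equals $j$ with probability $\alpha_j$. Given $T=j$, the forecast has accuracy $\gamma_j$. The user replaces $\perp$ by a uniform source and applies the encoder above for accuracy $\gamma_j$. Given either label, the query is independent of $U_t$, so Proposition~\ref{prop:onestep} applies. The cost is at most $(\alpha_1\psi(\gamma_1)+\alpha_2\psi(\gamma_2)+\epsilon/2)\ln N$. A nearly optimal combination gives the upper bound in part 1.

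\subsection{Converse}

Let $\theta$ be a probability vector of length $m$. The $m$ cyclic shifts $\sum_i\theta_i\xi_{i+j}$, with indices modulo $m$, have the same law, and their average is $\frac1m\sum_i\xi_i$. If this average is at least $s$, then so is one of the shifts. Hence, for fixed $s\in(1,h)$,
\begin{equation}
\label{eq:cyclic}
\Pr\Big(\sum_i\theta_i\xi_i\ge s\Big)\ge\frac1m\Pr\Big(\frac1m\sum_i\xi_i\ge s\Big)=e^{-mJ(s)+o(m)},
\end{equation}
where the equality is Cram\'er's theorem \cite[Section 2.2]{DZ}.

Fix $\delta\in(0,1)$ and $\gamma'\in(0,\gamma_c)$. Take $s=1/(1-\gamma')$ and $m=\lfloor(1-\delta)\psi(\gamma')\ln N\rfloor$. The right side of \eqref{eq:cyclic} is then $N^{-1+\delta+o(1)}$, so Proposition~\ref{prop:heavy} applies. With probability tending to one, every nonempty $D$ satisfies
\begin{equation}
\label{eq:grid}
\eta(D)\le\gamma'-\delta\quad\Longrightarrow\quad|D|>(1-\delta)\psi(\gamma')\ln N.
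\end{equation}
We require this for each of the finitely many multiples $\gamma'$ of $\delta$ in $(0,\gamma_c)$.

Given $D$, let $\gamma'$ be the multiple of $\delta$ in $[\eta(D)+\delta,\eta(D)+2\delta)$. Since $\psi$ is nonincreasing,
\[
|D|\ge(1-\delta)\,\psi(\eta(D)+2\delta)\ln N.
\]
This follows from \eqref{eq:grid} if $\gamma'<\gamma_c$, and the right side is zero otherwise. The function $\Psi\le\psi$ is convex, nonnegative and zero on $[\gamma_c,\infty)$, so it is nonincreasing. By \eqref{eq:D}, Jensen's inequality and Proposition~\ref{prop:budget},
\[
\Ci_t(\gamma)\ge(1-\delta)\,\Psi(\gamma+2\delta)\ln N.
\]
As $\Psi$ is continuous on $(0,\infty)$, taking $\delta$ small gives the lower bound in part 1. The lower bound in part 2 follows from \eqref{eq:order}.

\subsection{Properties of $\Psi$}

Let $\gamma<\gamma'<\gamma_c$. The line $y\mapsto\psi(\gamma')(1-y/\gamma')$ lies below $\psi$ and is positive at $\gamma$. Hence $\Psi(\gamma)>0$.

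To the right of $s=1$, the function $J$ agrees locally with an analytic function whose expansion begins with $(s-1)^2/(2\operatorname{Var}\xi)$. So $\gamma^2\psi(\gamma)$ extends analytically to $\gamma=0$, with value $2\operatorname{Var}\xi$. It follows that $\psi$ is convex and decreasing on some interval $(0,\bar\gamma]$, and that its tangent at $\gamma$ crosses zero at $(3/2+o(1))\gamma$ as $\gamma\to0$. For small $\gamma$, this tangent lies below $\psi$ on $(0,\bar\gamma]$ and is negative beyond $\bar\gamma$. Hence $\Psi(\gamma)=\psi(\gamma)$, which completes the proof.

\section{Conclusion and Discussion}

It was shown in \cite{ITW} that nothing is gained by enlarging the window beyond one request. We have studied the opposite direction. For every chain, a hidden forecast of accuracy $\gamma$ permits perfect privacy at a cost of $O(\Lambda_t\gamma^{-2}\log N)$, and this order cannot be improved in the range of Theorem~\ref{thm:conv}.

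Three questions are left open. For noisy forecasts with $\gamma_0<\gamma<\gamma_c$, we have only placed the coefficient of $\ln N$ between $\Psi(\gamma)$ and $\psi(\gamma)$, and we have not determined the noisy cost at $\gamma_c$. Theorem~\ref{thm:conv} does not give the exact order when $k\gamma^{-2}=N^{1-o(1)}$. Finally, our encoder is defined through a fixed point, and we have not analyzed the complexity of computing it.

\end{document}
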